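# On the Identifiability of Discrete Restricted Boltzmann Machines via Logarithmic Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete restricted Boltzmann machine writes a probability tensor as an entrywise product of low-rank tensors, one per hidden unit. Existing guarantees that the distribution determines these factors need the product of the ranks to lie in Kruskal's range, so the number of hidden units can only be logarithmic in the size of the tensor. We prove identifiability essentially up to the parameter count. Suppose there are $n\ge3$ visible units with $q$ states each, and every hidden unit has fewer than $\lfloor q^{n-1}/n\rfloor-n(q-1)$ states. Then almost every machine with at least two hidden units is identifiable whenever it has at least two fewer parameters than the probability simplex has dimensions. The number of hidden units and their cardinalities are identified too. For arbitrary alphabets we obtain a bound within an explicit additive term of the parameter count, and we show by example that counting alone is not sufficient. The proof recovers the factors by simultaneously block-diagonalizing the Hessians of the model in logarithmic coordinates.

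## 1 INTRODUCTION

Restricted Boltzmann machines (RBMs) are a basic model of distributed representation (Smolensky, 1986; Hinton, 2002). Versions with categorical units are used, for instance, in collaborative filtering (Salakhutdinov et al., 2007). In a **discrete RBM** (Montúfar and Morton, 2015), a hidden unit with $r$ states contributes a mixture of $r$ product distributions, called an **expert**. The observed distribution is the normalized product of the experts.

A learned hidden unit can be interpreted only if the observed distribution determines it. Cueto et al. (2010) raised this question for binary machines, and most later work concerns its local form, the dimension of the model. Montúfar and Morton (2017) showed that binary RBMs have the expected dimension. Antolini et al. (2025) bounded the dimension of general products below by that of a single mixture. Gordon et al. (2024) proved local identifiability for an exchangeable product of experts. Such results leave room for finitely many unrelated explanations of the same distribution.

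The closest global result we know is due to Oneto and Vannieuwenhoven (2023). They expand a product of experts of ranks $r_1,\dots,r_m$ into $\prod_j r_j$ rank-one terms and apply a reshaped form of the criterion of Kruskal (1977). For a tensor with $D$ entries, this allows at most $\log_2D$ hidden units. The number of parameters, however, grows with the sum of the ranks.

We therefore ask: *does a discrete RBM remain identifiable until its parameters exhaust the probability simplex?*

Let the visible alphabets have sizes $q_1,\dots,q_n$, and put
$$D=\prod_i q_i,\qquad a=1+\sum_i(q_i-1),\qquad R=1+\sum_j(r_j-1).$$
The machine has $Ra-1$ free parameters, so $Ra\le D$ is necessary. Our identifiability results assume that each $r_j$ is *regular* (Definition 4.1). This restricts the size of a single hidden unit and places no restriction on their number.

Our contributions are:

1. We give a criterion for unique factorization in products of algebraic models (Proposition 2.5).
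2. For arbitrary alphabets, we prove generic identifiability when $R\le D/a-a-2$ (Theorem 4.6).
3. For equal alphabets, we prove it when $Ra\le D-2$ (Theorem 4.8). Only the cases $Ra\in\{D-1,D\}$ are left undecided.
4. For equal alphabets and all hidden cardinalities, regular or not, we express the dimension of the machine exactly through those of its experts (Theorem 4.9).

For example, take ten ternary visible units and $m\ge2$ ternary hidden units. The machine is generically identifiable if and only if $m\le1405$. Expansion into rank-one terms cannot go past $m=10$.

## 2 A GENERAL FRAMEWORK FOR UNIQUE FACTORIZATION

**Notation.** We assume $n\ge3$, $q_i\ge2$ and $r_j\ge2$, and call $(q_1,\dots,q_n)$ the *format*. Let $V$ be the space of complex functions of $z\in\prod_i[q_i]$. Products, quotients and logarithms of tensors are entrywise. Let $\mathcal A\subset V$ be the $a$-dimensional space of additive functions $\sum_i f_i(z_i)$. It is spanned by the indicators $1_{i\alpha}$ of the slices $\{z_i=\alpha\}$.

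*General* means outside a proper algebraic subset, and *very general* means outside a countable union of such subsets. A property of very general complex parameters holds for Lebesgue-almost all positive real ones.

**Definition 2.1 (The Discrete RBM).** The machine with hidden cardinalities $(r_1,\dots,r_m)$ consists of the distributions
$$P\ \propto\ \prod_{j=1}^m x_j,\qquad x_j=\sum_{k=1}^{r_j}\exp\theta_{jk},\qquad \theta_{jk}\in\mathcal A\ \text{ real}.$$
The *trivial symmetries* reorder the experts, reorder the terms of an expert, or replace $\theta_{jk}$ by $\theta_{jk}+\beta_j$, where $\beta_j\in\mathcal A$ and $\sum_j\beta_j$ is constant. A parameter is *identifiable* if $P$ determines it up to these symmetries.

**Removing the nuisance parameters.** Let $G$ be the group of tensors without zero entries, modulo those of rank one. It is an algebraic torus $G\cong(\mathbb C^*)^N$, with $N=D-a$ and Lie algebra $\mathfrak g=V/\mathcal A$. Let $\sigma_r\subset V$ be the closure of the tensors of rank at most $r$, and let $X_r\subset G$ be the corresponding subvariety. We want to show that a very general point of $X_{r_1}\cdots X_{r_m}$ has only one factorization.

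**Definition 2.2 (Overlaps and Splittings).** Let $X\subset G$ be an irreducible variety and $x$ a smooth point. Write $T_x\subset\mathfrak g$ for the tangent space of $\log X$. Its second fundamental form $\mathrm{II}_x:T_x\times T_x\to\mathfrak g/T_x$ is characterized by
$$\mathrm{II}_x(\partial_s\log x,\ \partial_t\log x)=\partial_s\partial_t\log x \mod T_x$$
for every holomorphic family $x(s,t)\in X$ through $x$.

The **overlap** of $X$ with a subspace $H\subset\mathfrak g$ is $\varphi_X(H)=\dim(T_x\cap H)$ for general $x$. A **splitting** at $x$ is a decomposition $T_x=T'\oplus T''$ into nonzero subspaces with $\mathrm{II}_x(T',T'')=0$.

A subspace of $\mathfrak g\cong\mathbb C^N$ is *rational* if it is spanned by rational vectors. There are countably many of these, so a very general $x$ has $\dim(T_x\cap H)=\varphi_X(H)$ for all rational $H$ at once. The next lemma is classical; compare Ax (1971).

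**Lemma 2.3 (Rationality).** *The tangent spaces $T_x$ of a smooth, irreducible, locally closed subvariety $F\subset G$ span a rational subspace.*

*Proof.* Let $\lambda$ annihilate the span. Write $\lambda=\sum_\nu c_\nu\lambda^\nu$, with integer vectors $\lambda^\nu$ and scalars $c_\nu$ that are linearly independent over $\mathbb Q$. Then $\sum_\nu c_\nu\, d\log x^{\lambda^\nu}=0$ on $F$. Taking the residue along any prime divisor of a smooth projective model of $F$ gives $\sum_\nu c_\nu\operatorname{ord}(x^{\lambda^\nu})=0$. Hence all these orders vanish, and each monomial $x^{\lambda^\nu}$ is constant on $F$. So each $\lambda^\nu$ annihilates the span. ∎

### 2.1 The Hessians of a Product

Let $X_1,\dots,X_m\subset G$ be irreducible varieties of dimensions $d_j\ge1$, with overlaps $\varphi_j$. Let $Y$ be the closure of their product. At a general product $y=x_1\cdots x_m$, write $T_j=T_{x_j}$. Since $\log y=\sum_j\log x_j$,
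$$T_y=\sum_jT_j,\qquad \mathrm{II}_y(T_i,T_j)=0\quad(i\ne j).$$
Each $\ell$ in the annihilator $K_y=T_y^\perp$ defines a **Hessian** $B_\ell=\ell\circ\mathrm{II}_y$ on $T_y$. The $T_j$ are mutually orthogonal for $B_\ell$. Therefore, for $v_j\in T_j$,
$$\sum_jv_j\in\ker B_\ell\quad\Longrightarrow\quad v_j\in\ker B_\ell\ \text{ for every }j.\tag{1}$$

The conormal bundle $\mathcal C=\{(y,\ell):y\in Y\text{ smooth},\ \ell\in K_y\}$ is smooth and irreducible of dimension $N$. Its tangent vectors are the pairs $(v,\delta)\in T_y\times\mathfrak g^*$ with $\delta|_{T_y}=-B_\ell(v,\cdot)$. Hence the projection $\gamma(y,\ell)=\ell$ satisfies
$$\ker d\gamma\cong\ker B_\ell,\qquad \operatorname{im}d\gamma=(\ker B_\ell)^\perp.\tag{2}$$

Our first proposition adapts the classical analysis of degenerate Gauss maps (Griffiths and Harris, 1979).

**Proposition 2.4 (Dimension of a Product).** *At a very general point of $\mathcal C$, the subspace $H=\ker B_\ell$ is rational, and*
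$$\dim Y=\dim H+\sum_j\bigl(d_j-\varphi_j(H)\bigr).\tag{3}$$

*Proof.* Restrict $\gamma$ to a dense open set on which it is a submersion onto a smooth variety $\Lambda$. By (2), the fiber over $\ell$ has tangent space $\ker B_\ell=(T_\ell\Lambda)^\perp$ at each of its points. This space is constant along the fiber, so it is rational by Lemma 2.3. By (1), $T_y/H$ is the direct sum of the spaces $T_j/(T_j\cap H)$. Evaluating at a very general tuple $(x_j)$ gives (3). ∎

We call the family $(X_j)$ **rigid** if it satisfies three conditions:

- **(C1)** $\sum_j\varphi_j(H)\le\dim H-1$ for every nonzero subspace $H$.
- **(C2)** $\sum_j\varphi_j(H)\le\dim H-2$ whenever at least two terms of the sum are positive.
- **(C3)** No $X_j$ has a splitting at a general point.

**Proposition 2.5 (Principle of Unique Factorization).** *Let $(X_j)_{j\le m}$ be rigid, with $m\ge2$. Then $\dim Y=\sum_jd_j$. Let $(X'_i)_{i\le m'}$ be any rigid family, possibly the same one, whose product also has closure $Y$. If a very general $y\in Y$ is written as $\prod_jx_j=\prod_ix'_i$ with $x_j\in X_j$ and $x'_i\in X'_i$, then $m=m'$. After reordering, $x'_j=g_jx_j$ for some $g_j\in G$ with $X'_j=g_jX_j$.*

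*Proof.* **Step 1: the Hessian is nondegenerate.** If $H\ne0$ in (3), then (C1) gives $\dim Y>\sum_jd_j$, which is impossible. So a general $B_\ell$ is nondegenerate, $\gamma$ is dominant, and $T_y=\bigoplus_jT_j$. We record three consequences.

- The product map is generically finite, so every factorization of a very general $y$ is itself very general.
- For very general $y$, the space $T_y$ contains no nonzero rational vector $v$. Otherwise $v$ would lie in every $T_y$, and $\gamma(\mathcal C)\subset v^\perp$.
- Condition (C2) with $H=\mathfrak g$ gives $c:=\dim K_y\ge2$.

**Step 2: different blocks degenerate separately.** Fix a very general $y$. We claim that the polynomials $\ell\mapsto\det(B_\ell|_{T_j})$ on $K_y$ are pairwise coprime.

For each component $Z$ of the divisor $\{\det B_\ell=0\}\subset\mathcal C$, choose a smooth dense open subset $Z^\circ$ on which $\gamma$ is a submersion onto a smooth variety $\Lambda$. The set $Z\setminus Z^\circ$ has dimension at most $N-2$, so it meets $K_y$ in dimension at most $c-2$. A common factor of two determinants would therefore give a point $(y,\ell)$ of some $Z^\circ$ at which two blocks of $B_\ell$ are degenerate.

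Put $H=(T_\ell\Lambda)^\perp$ and $h=\dim H$. Let $F$ be the component through $y$ of the fiber of $\gamma|_{Z^\circ}$ over $\ell$. It has dimension $h-1$. By (2), at every point of $F$,
$$TF\subset\ker B_\ell\subset H.$$
Two blocks are degenerate at $y$, so $h\ge2$. The span of the tangent spaces of $F$ is rational and has dimension $h-1$ or $h$.

In the first case, this span is a nonzero rational subspace of $T_y$, which Step 1 excludes. In the second case, $H$ is rational. Then (1) gives $\sum_j\varphi_j(H)\ge\dim\ker B_\ell\ge h-1$, with two positive terms. This contradicts (C2) and proves the claim.

**Step 3: the two factorizations have a common refinement.** We use simultaneous diagonalization, as in Jennrich's argument (Harshman, 1970). Choose general $\ell_0,\ell_1\in K_y$. The operator $B_{\ell_0}^{-1}B_{\ell_1}$ preserves every $T_j$. Coprime forms remain coprime on a general plane, so its spectra on different $T_j$ are disjoint. Each $T_j$ is thus a sum of its generalized eigenspaces.

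The operator is defined by $Y$ alone, so the same holds for each $T'_i=T_{x'_i}$. Hence the projections $\pi_j$ of $\bigoplus_jT_j$ commute with the projections $\pi'_i$ of $\bigoplus_iT'_i$. Near $y$, both factorizations extend to holomorphic local inverses of the product maps. By continuity, the projections commute on a whole neighborhood.

**Step 4: the refinement is trivial.** Vary $x_j$ and keep the other unprimed factors fixed. The functions $f=\log x'_i$ and $\tilde f=\log x_j-f$ on $X_j$ have differentials $\pi'_i|_{T_j}$ and $\mathrm{id}-\pi'_i|_{T_j}$. These are complementary idempotents of $T_j$, and their ranks are locally constant. The constant rank theorem gives local coordinates $(s,t)$ on $X_j$ with
$$\log x_j=f(s)+\tilde f(t).$$
Unless $\pi'_i|_{T_j}$ is zero or the identity, this is a splitting on an open set, contrary to (C3).

So each $T_j$ lies in one $T'_i$. By symmetry, each $T'_i$ lies in one $T_j$, and the two decompositions coincide. After reordering, $d\log x'_j=\pi_j\,d\log y=d\log x_j$. Thus $g_j=x'_j/x_j$ is locally constant, and $X'_j=g_jX_j$ by irreducibility. ∎

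## 3 A WARNING CASE: THE $2\times2\times q$ MACHINE

A product can lose information even when its experts are identifiable and its parameters are few enough.

**Proposition 3.1 (Counting Is Not Sufficient).** *In format $(2,2,q)$ with $q\ge8$, the machine with two binary hidden units satisfies $Ra\le D-2$, and each expert is generically identifiable. Nevertheless, almost no parameter of the machine is identifiable.*

*Proof.* Here $Ra=3q+6$ and $D=4q$. The claim about single experts follows from Kruskal's criterion.

Write an expert as $x=A_1\otimes c_1+A_2\otimes c_2$, where the $A_k$ are positive $2\times2$ matrices of rank one. Generically, $\det(sA_1+tA_2)$ is a nonzero multiple of $st$. Let $g(z_1,z_2)$ be any real function close to $1$. The plane spanned by $gA_1$ and $gA_2$ then has a basis of rank-one matrices close to $A_1$ and $A_2$. Expanding $gx$ in this basis shows that it is again an expert with two positive terms.

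Hence $x_1x_2=(gx_1)(x_2/g)$. When $g$ does not have rank one, this is not a trivial symmetry. ∎

Both experts contain the direction of the interaction between $z_1$ and $z_2$, so (C1) fails on that line.

## 4 POSITIVE CASES: IDENTIFIABILITY UP TO THE PARAMETER COUNT

### 4.1 A Single Expert and Its Tangent Space

Let $x=p_1+\dots+p_r$ be a sum of general rank-one tensors. By Terracini's lemma, the ordinary tangent space of $\sigma_r$ at $x$ is $\widehat T=\sum_kp_k\mathcal A$. Hence $T_x=(\widehat T/x)/\mathcal A$.

**Definition 4.1 (Independence and Regularity).** A format is **$s$-independent** if $p_1\mathcal A,\dots,p_s\mathcal A$ are linearly independent subspaces for general rank-one $p_k$. A cardinality $r$ is **regular** if every format obtained by lowering one $q_i$ by one is $(r+1)$-independent.

Independence says that the mixture of $s$ product distributions is locally identifiable. We use two published facts, specialized to rank-one tensors.

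- **(F1)** Every format is $s$-independent for $s\le D/a-a$ (Taveira Blomenhofer and Casarotti, 2023).
- **(F2)** In an $(r+1)$-independent format, a general sum of $r$ rank-one tensors has a unique such decomposition (Massarenti and Mella, 2024).

By (F1), $r$ is regular whenever $r+1\le D/(2a)-a$. For equal alphabets it suffices that
$$r+1\le q^{n-1}/n-n(q-1).\tag{4}$$
For large $n$, this bound is about a fraction $1-1/q$ of $D/a$, the largest cardinality that counting allows.

If $r$ is regular, the full format is also $(r+1)$-independent. Indeed, a relation $\sum_kp_ku_k=0$ with $u_k\in\mathcal A$ forces every $u_k$ to vanish off each slice, and hence everywhere. In particular, $\dim X_r=(r-1)a$.

The next lemma exchanges one general point for another, as in the proof of (F1). See Gesmundo et al. (2024) for related results on linear preservers.

**Lemma 4.2 (Symmetries of an Expert).** *In an $(r+1)$-independent format, $gX_r=X_r$ only for $g=1$. Moreover, the second fundamental form of $X_r$ has zero kernel at a general point.*

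*Proof.* Suppose that $\xi\in\operatorname{End}(V)$ satisfies $\xi x\in\widehat T$ for general $x\in\sigma_r$. Rescaling the terms of $x$ does not change $\widehat T$, so $\xi p_1\in\sum_{k\le r}p_k\mathcal A$. Take $r+1$ general points, and apply this to each $r$-subset that contains $p_1$. Independence gives
$$\xi p_1\in p_1\mathcal A.\tag{5}$$

Let $S$ be the group of linear automorphisms of $V$ preserving $\sigma_r$. By (5), its identity component $S^\circ$ preserves the variety of rank-one tensors. Also, $S^\circ$ contains the image of $\prod_i\mathrm{GL}(q_i)$, whose only closed orbit in $\mathbb P(V)$ is that variety. It is therefore the only closed orbit of $S^\circ$. Since $S^\circ$ is normal, all of $S$ preserves it. If multiplication by $g$ belongs to $S$, then $g=g\cdot1$ has rank one, which proves the first claim.

For the second claim, apply Proposition 2.4 with $m=1$. At a very general point, $\ker B_\ell$ is a rational subspace of $T_x$, so it lies in every $T_x$. If $u\in V$ represents one of its vectors, then (5) applies to multiplication by $u$ and gives $u\in\mathcal A$. Thus $B_\ell$ is nondegenerate. ∎

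**Lemma 4.3 (Experts Do Not Split).** *If $r$ is regular, then $X_r$ has no splitting at a general point.*

*Proof.* Let $x=\sum_kp_k$ be general. Put $L=\operatorname{span}(p_1,\dots,p_r)$ and $M=\{y/x:y\in L\}/\mathbb C1$. By independence, multiplication identifies $T_x$ with $\mathcal A\otimes M$. Suppose that $T_x=T'\oplus T''$ is a splitting.

**Step 1: the splitting respects slices.** Let $\rho$ be the map that deletes the slice $z_i=\alpha$. It sends $T_x$ onto the tangent space of the expert variety in the smaller format. By independence in that format, its kernel on $T_x$ is $1_{i\alpha}\otimes M$.

Suppose $u'+u''$ lies in this kernel, with $u'\in T'$ and $u''\in T''$. Then $\rho u'=-\rho u''$ is orthogonal to both $\rho T''$ and $\rho T'$ under the second fundamental form in the smaller format. It vanishes by Lemma 4.2. So the projection onto $T'$ preserves $1_{i\alpha}\otimes M$, and acts there by some $\Pi_{i\alpha}\in\operatorname{End}(M)$.

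For every $i$, the projection sends $1\otimes\mu$ to $\sum_\alpha1_{i\alpha}\otimes\Pi_{i\alpha}\mu$. This $M$-valued function depends only on $z_i$, for every $i$, so it is constant. Hence the projection is $\mathrm{id}\otimes\Pi$ for a single idempotent $\Pi\ne0,\mathrm{id}$.

**Step 2: a quadratic relation.** Choose $y,y'\in L\setminus\mathbb Cx$ with $y/x$ in the image of $\Pi$ and $y'/x$ in its kernel. The family $x+1_{i\alpha}(sy+ty')$ lies in $\sigma_r$, because it only rescales one slice of each $p_k$. Its two logarithmic derivatives lie in $T'$ and $T''$. Its mixed logarithmic derivative, $-1_{i\alpha}yy'/x^2$, therefore lies in $T_x$.

This vector is supported on the slice, so Step 1 gives $1_{i\alpha}yy'/x\in1_{i\alpha}L$. Summing over $\alpha$ yields $yy'/x=\sum_kp_ku_k$, where the $u_k$ depend only on $z_i$. This holds for every $i$, and the $u_k$ are unique. They are thus constants, and
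$$yy'\in xL,\qquad y,y'\in L\setminus\mathbb Cx.\tag{6}$$

**Step 3: no such relation exists.** Consider linearly independent rank-one tensors $p_k$, together with an $x\in L$ that has no zero entry. Relation (6) is a zero of a bilinear map on $\mathbb P(L/\mathbb Cx)^2$, so its solvability is a closed condition. One example without a solution suffices.

If two modes are binary, let $J$ consist of two such modes. Otherwise at least two modes have three or more states, and we let $J$ consist of the smaller of two such modes. Let $D'$ be the number of joint states of the modes outside $J$. Regularity gives $(r+1)(a-1)\le D(1-1/q_i)$ for every $i$, which excludes format $(2,2,2)$. In the first case $a-1\ge4$, and in the second $a-1\ge2(q_i-1)$ for $i\in J$. In both cases $D'\ge2(r+1)$.

Choose a rank-one function $g$ of the modes in $J$ that takes at least three values. Choose general rank-one functions $b_2,\dots,b_r$ of the other modes. Set $x=p_1=1$ and $p_k=g\otimes b_k$ for $k\ge2$.

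The entries of a rank-one tensor are distinct monomials in its parameters. So all maximal minors of $(b_2,\dots,b_r)$ are nonzero, and a nonzero combination of the $b_k$ has at most $r-2$ zeros. Modulo $x$, a solution of (6) has the form $y=g\otimes b$ and $y'=g\otimes b'$, with $b,b'$ two such combinations. Then $bb'\ne0$. Since $1,g,g^2$ are linearly independent, $g^2\otimes bb'\notin L$, a contradiction. ∎

It remains to control overlaps. Let $U_s\subset\mathfrak g$ be the image of $p_1\mathcal A+\dots+p_s\mathcal A$, and define $\omega_s(H)=\dim(U_s\cap H)$ for general $p_k$. The following degeneration of an expert is the one behind the dimension bounds of Montúfar and Morton (2017) and Antolini et al. (2025).

**Lemma 4.4 (Linearization).** *For every $r$ and $H$, we have $\dim X_r=\dim U_{r-1}$ and $\varphi_{X_r}(H)\le\omega_{r-1}(H)$.*

*Proof.* A general point of $X_r$ is represented by $x=1+\sum_{k<r}\lambda_kp_k$. The space $\widehat T=\mathcal A+\sum_{k<r}p_k\mathcal A$ does not depend on $\lambda$. So $(\widehat T/x)/\mathcal A$ has constant dimension, and it equals $U_{r-1}$ at $\lambda=0$. The dimension of an intersection can only increase under specialization. ∎

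### 4.2 Arbitrary Alphabets

**Lemma 4.5 (Overlaps in an Independent Format).** *If the format is $(R+2)$-independent, then $(X_{r_j})_j$ satisfies (C1) and (C2).*

*Proof.* The sequence $s\mapsto\dim(H+U_s)$ is concave, since a new general tangent space adds no more to a larger subspace than to a smaller one. Independence gives $\dim U_s=sa$ for $s\le R+1$. So $s\mapsto\omega_s(H)$ is convex in this range, with $\omega_0(H)=0$. By Lemma 4.4 and superadditivity,
$$\sum_j\varphi_{X_{r_j}}(H)\le\omega_{R-1}(H).$$
If the right side is zero, there is nothing to prove. Otherwise convexity makes the next two increments at least $1$, and $\omega_{R-1}(H)+2\le\omega_{R+1}(H)\le\dim H$. ∎

**Theorem 4.6 (Identifiability for Arbitrary Alphabets).** *Let $m\ge2$ and let all $r_j$ be regular. Suppose that the format is $(R+2)$-independent, which holds when*
$$R\le D/a-a-2.$$
*Then almost every parameter is identifiable. Moreover, any machine with regular cardinalities and $R'\le R$ that represents the same distribution has the same hidden cardinalities and the same parameters, up to the trivial symmetries.*

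*Proof.* By Lemmas 4.3 and 4.5, the family $(X_{r_j})$ is rigid. So its product $Y$ has dimension $(R-1)a$.

Take a very general parameter, with product $y\in Y$. Suppose $y$ also lies in the product variety $Y'$ of a competing machine. There are finitely many competing lists of cardinalities, so $Y\subset Y'$. Since $\dim Y'\le(R'-1)a$, we get $Y'=Y$ and $R'=R$. The competing family is therefore rigid too.

Proposition 2.5 matches the experts so that $x'_j=g_jx_j$ and $X_{r'_j}=g_jX_{r_j}$. Comparing dimensions gives $r'_j=r_j$, and Lemma 4.2 gives $g_j=1$ in $G$. As tensors, then, $x'_j=e^{\beta_j}x_j$ with $\beta_j\in\mathcal A$ real. The two distributions agree, so $\sum_j\beta_j$ is constant. Finally, (F2) matches the rank-one terms of $e^{-\beta_j}x'_j$ with those of $x_j$. ∎

### 4.3 Equal Alphabets

Now let $q_1=\dots=q_n=q$. Permuting the modes is then a symmetry, and it lets us bound overlaps without any assumption on mixtures of $R$ components. The next lemma is proved in Appendix A.

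**Lemma 4.7 (Overlaps for Equal Alphabets).**

1. *For every $s$ and $H$, we have $\omega_s(H)\le\dim U_s\cdot\dim H/N$.*
2. *If all $r_j$ are regular and $Ra\le q^n-2$, then $(X_{r_j})_j$ satisfies (C1) and (C2).*

**Theorem 4.8 (Identifiability Threshold for Equal Alphabets).** *Let $m\ge2$ and let all $r_j$ be regular, for example as in (4). If*
$$\Bigl(1+\sum_j(r_j-1)\Bigr)\bigl(1+n(q-1)\bigr)\le q^n-2,$$
*then both conclusions of Theorem 4.6 hold. If the left side exceeds $q^n$, almost no parameter is identifiable.*

*Proof.* For the first claim, repeat the proof of Theorem 4.6 with Lemma 4.7(2) in place of Lemma 4.5. For the second, an analytic map from $Ra-1$ parameters to a simplex of smaller dimension has positive-dimensional fibers through almost every point. ∎

The same estimate gives the dimension without regularity.

**Theorem 4.9 (Dimension for Equal Alphabets).** *For all $r_1,\dots,r_m$, the discrete RBM has dimension*
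$$\min\Bigl\{q^n-1,\ \ a-1+\sum_j(\dim\sigma_{r_j}-a)\Bigr\}.$$

*Proof.* Put $d_j=\dim X_{r_j}=\dim\sigma_{r_j}-a$, and let $h=\dim H$ in (3). Lemmas 4.4 and 4.7(1) give
$$\dim Y\ge h+\Bigl(1-\frac hN\Bigr)\sum_jd_j\ge\min\Bigl\{N,\sum_jd_j\Bigr\}.$$
The reverse inequality is immediate. Positive parameters are Zariski dense, so the model has dimension $\dim Y+a-1$. ∎

## 5 DISCUSSION

For regular experts, the limit on identifiability is set by the sum of the hidden cardinalities. The Hessians of the model determine the tangent space of each expert, and the tangent space determines the expert. This also separates architectures with the same number of parameters, which a dimension count cannot do.

The classification is not complete. For equal alphabets, the cases $Ra\in\{q^n-1,q^n\}$ are not decided, because the argument needs two independent Hessians. They arise only when $q^n\equiv0$ or $1\pmod a$. For unequal alphabets, the explicit bound leaves up to $a+2$ values of $R$ undecided, and it is vacuous when $D\le a^2$. Proposition 3.1 shows that exceptions do occur in that regime. Irregular cardinalities are covered only by Theorem 4.9. Finally, the results concern exact distributions and give neither a learning algorithm nor a sample bound.

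## A PROOFS FOR EQUAL ALPHABETS

This appendix proves Lemma 4.7. The use of symmetry on the extremal sets of a submodular function follows the method of atoms in additive combinatorics (Hamidoune, 1984).

### A.1 Preliminaries: interaction orders and symmetries

In each mode, choose the same basis $e_0,\dots,e_{q-1}$, with $e_0$ the all-ones vector. We call tensor products of basis vectors *monomials*. The *support* of a monomial is the set of modes with nonzero index, and its *order* is the size of its support. Let $V_t$ be the span of the monomials of order $t$. Then
$$w_t:=\dim V_t=\binom nt(q-1)^t,\qquad \mathcal A=V_0\oplus V_1,\qquad \mathfrak g\cong V_2\oplus\dots\oplus V_n.$$
Put $F_t=V_2\oplus\dots\oplus V_t$ and $F_1=0$.

Let $\Gamma$ be the group generated by mode permutations and by modewise linear maps that preserve the line $\mathbb Ce_0$. It preserves $\mathcal A$ and the rank-one tensors, so it acts on $\mathfrak g$. Its invariant subspaces are exactly the $F_t$. Indeed, diagonal maps force an invariant subspace to be spanned by monomials. Permutations are transitive on the monomials of each order, and the map $e_1\mapsto e_1+e_0$ produces monomials of lower order.

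Each $\omega_s$ is $\Gamma$-invariant and upper semicontinuous on Grassmannians. It is also supermodular:
$$\omega_s(H+H')+\omega_s(H\cap H')\ge\omega_s(H)+\omega_s(H').$$

### A.2 A counting lemma for interaction orders

Fix $s$, and define the density $\rho_t=\bigl(\omega_s(F_t)-\omega_s(F_{t-1})\bigr)/w_t$ for $2\le t\le n$.

**Lemma A.1 (Densities).** *The sequence $\rho_t$ is nondecreasing, and $1-\rho_t\le(1-\rho_2)^{t/2}$.*

*Proof.* Let $K\subset V^*$ be the annihilator of $\sum_{k\le s}p_k\mathcal A$. View $f\in K$ as a polynomial in variables $\zeta_{i\alpha}$ by evaluating it at $\bigotimes_i\bigl(e_0+\sum_{\alpha\ge1}\zeta_{i\alpha}e_\alpha\bigr)$. Let $I_t$ be the space of degree-$t$ parts of those $f\in K$ that vanish to order at least $t$ at the origin. The annihilator of $U_s+F_t$ consists of the $f\in K$ that vanish to order greater than $t$. Hence
$$k_t:=\dim I_t=w_t(1-\rho_t)\qquad(t\ge2).$$

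The space $\bigoplus_tI_t$ is closed under differentiation. This is the classical prolongation property, and we recall its proof. Translations of $\zeta$ are modewise linear maps and the $p_k$ are general, so the origin is a general point for $K$. An $f\in K$ vanishing to order at least $t$ there thus extends to a holomorphic family $f_\zeta\in K$ vanishing to order at least $t$ at $\zeta$. Differentiate the identities $(\partial^\beta f_\zeta)(\zeta)=0$, for $|\beta|<t$, in a direction $v$. This shows that the derivative of the family, which lies in $K$, vanishes to order at least $t-1$. Its part of degree $t-1$ is $-\partial_v$ of the degree-$t$ part of $f$.

Fix a monomial order. If a variable divides the leading monomial of a form, then the quotient is the leading monomial of the corresponding partial derivative. So the leading monomials of the spaces $I_t$ form a simplicial complex with $k_t$ faces of size $t$. Each face uses at most one variable from each of the $n$ modes.

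Double counting gives $tk_t\le(n-t+1)(q-1)k_{t-1}$, so $k_t/w_t$ is nonincreasing. The colored Kruskal–Katona inequality states that, for such an $n$-colored complex, $\bigl(k_t/\binom nt\bigr)^{1/t}$ is nonincreasing in $t$ (Frankl et al., 1988; see also Fisher and Ryan, 1992). This gives the second claim. ∎

*Proof of Lemma 4.7(1).* Let $\lambda=\dim U_s/N$, which is the average of the $\rho_t$ with weights $w_t$. The function $\omega_s(H)-\lambda\dim H$ is supermodular, so its maximizers are closed under sums. The largest maximizer is $\Gamma$-invariant, and hence equals some $F_t$. Its value there is at most $0$, because $\rho_t$ is nondecreasing. ∎

The same argument inside the irreducible $\Gamma$-module $F_2$ gives
$$\omega_s(H)\le\rho_2\dim H\qquad(H\subset F_2).\tag{7}$$

### A.3 Proof of Lemma 4.7(2)

Write $\omega^j=\omega_{r_j-1}$, with densities $\rho^j_t$. Put
$$\psi(H)=\dim H-\sum_j\omega^j(H),\qquad c=\psi(\mathfrak g)=q^n-Ra\ge2.$$
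By part (1), $\psi(H)\ge c\dim H/N$. So $\psi(H)\ge1$ for $H\ne0$, and Lemma 4.4 gives (C1).

Call $H$ *tight* if $\psi(H)=1$. Suppose that (C2) fails. By Lemma 4.4, there is then a tight $H$ for which at least two of the $\omega^j(H)$ are positive.

**Step 1: reduction to a monomial subspace.** If two tight subspaces intersect nontrivially, their sum is tight by submodularity of $\psi$. So each tight subspace lies in a unique maximal one, and distinct maximal ones intersect trivially.

Apply Borel's fixed point theorem to the modewise upper triangular subgroup of $\Gamma$. The orbit closure of $H$ contains a fixed subspace. By semicontinuity, it is tight and has two positive overlaps. Replace $H$ by the maximal tight subspace containing it, and put $h=\dim H$. Then $h\ge3$, and $H$ has two properties:

- It is spanned by monomials and closed under lowering their indices, where monomials of order at most one count as zero.
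- Every element of $\Gamma$ that maps some nonzero vector of $H$ into $H$ preserves $H$.

**Step 2: the shape of $H$.** Call a pair of modes an *edge* if $H$ contains the monomial with index $1$ on that pair and index $0$ elsewhere. Every pair in the support of a monomial of $H$ is an edge. Any mode permutation that preserves an edge preserves $H$.

Suppose first that two edges share a mode. The permutations preserving one or the other generate all mode permutations. Also, $H$ is preserved by the maps in $\Gamma$ that act on a mode outside an edge. Hence $H$ is $\Gamma$-invariant, and $H=F_t$ for some $t$.

Now $\psi(F_t)$ is the sum over $2\le i\le t$ of the integers $w_i(1-\sum_j\rho^j_i)$. By Lemma A.1, once one of these is nonpositive, so are all later ones. For $t\ge3$, either all the terms up to $t$ are positive, or $\psi(F_t)\ge\psi(F_n)=c$. In both cases $\psi(F_t)\ge2$. So $H=F_2$.

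Suppose next that the edges are pairwise disjoint. Then $H\subset F_2$. There are at most two edges, since with three a permutation preserving one edge would produce two edges that share a mode. As $h\ge3$, some edge supports two monomials of $H$. So $q\ge3$, and on that edge $H$ contains $e_1\otimes e_1$ and, say, $e_1\otimes e_2$.

We now apply the second property of Step 1 three times. Exchanging $e_2$ with $e_\beta$, for $\beta\ge3$, in the second mode gives every $e_1\otimes e_\beta$. Exchanging the two modes gives every $e_\beta\otimes e_1$. Exchanging $e_1$ with $e_\beta$ in the first mode then gives every $e_\beta\otimes e_{\beta'}$ with $\beta,\beta'\ge1$. Thus $h\ge(q-1)^2$.

We have shown that $H\subset F_2$, and that either $H=F_2$, or $q\ge3$ and $h\ge(q-1)^2$.

**Step 3: counting.** Put $\tau_j=\omega^j(H)/h$. These numbers sum to $1-1/h$, and at least two of them are at least $1/h$. By (7) and Lemma A.1,
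$$\rho^j_t\ge f_t(\tau_j),\qquad f_t(\tau):=1-(1-\tau)^{t/2}.$$
The function $f_t$ is concave and vanishes at $0$, so $\sum_jf_t(\tau_j)\ge f_t(1/h)+f_t(1-2/h)$. Therefore
$$c\le\sum_{t=2}^nw_t\varepsilon_t,\qquad \varepsilon_t:=(2/h)^{t/2}+(1-1/h)^{t/2}-1.\tag{8}$$
The sequence $\varepsilon_t$ is decreasing. Using $\sqrt{1-\tau}\le1-\tau/2$ for the middle bound,
$$h\varepsilon_2=1,\qquad h\varepsilon_3\le\sqrt{8/h}-\frac32+\frac1{2h},\qquad h\varepsilon_4=-2+\frac5h.$$
Three cases remain.

- **$H=F_2$.** No cardinality is regular in format $(2,2,2)$, so $h=w_2\ge6$. Then $\varepsilon_3<0$, and (8) gives $c\le1$.
- **$q\ge4$ and $h\ge(q-1)^2$.** Here $h\varepsilon_3\le-\frac12$ and $w_3\ge(n-2)w_2$. So (8) gives $c\le0$ for $n\ge4$, and $c\le w_2/(2h)\le\frac32$ for $n=3$.
- **$q=3$ and $h\ge4$.** Here $ch\le w_2+\frac1{25}w_3-\frac34w_4$. For $n\ge5$ this is negative, because $w_4\ge w_3\ge2w_2$. For $n\in\{3,4\}$ it gives $c<4$. But in these two formats $c=27-7R$ or $c=81-9R$, so $c\ge2$ forces $c\ge6$.

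Each case is a contradiction, so (C2) holds. ∎
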